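# A one-table proof of exact separation for weight inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider a 0-1 knapsack constraint with $n$ items, non-negative integer weights at most $a_{\max}$, and positive integer capacity $b$. Kaparis and Letchford proved that its *weight inequalities* can be separated with $O((n+a_{\max})b)$ arithmetic operations, by building two dynamic programming tables and combining them. We give a proof that needs one textbook knapsack table and a short exchange argument. With no tables to combine, the bound falls to $O(nb)$. The same recursion also gives their $O(nb)$ bound for *extended cover inequalities*.

**Keywords** Knapsack polytope · Separation · Dynamic programming

**Mathematics Subject Classification** 90C10 · 90C39 · 90C57

## 1 Introduction

Given weights $a\in\mathbb Z^n_+$ and a positive integer capacity $b$, the associated *0-1 knapsack polytope* is

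$$KP(a,b)=\operatorname{conv}\{x\in\{0,1\}^n : a^Tx\le b\}.$$

In the *separation problem* for a family of valid inequalities, one receives a point $x^*\in[0,1]^n$. One must return a member of the family that $x^*$ violates, or report that there is none.

Kaparis and Letchford [7] proved two theorems on this problem. The first gives a running time of $O(nb)$ for the *extended cover inequalities* (ECIs) of Balas [1]. The second, which is the harder one and our main subject, gives $O((n+a_{\max})b)$ for the *weight inequalities* (WIs) of Weismantel [8].

Their proof for WIs divides the items into light and heavy ones, builds a table for each kind, and tries every division of the capacity between the two. We show that this construction can be dropped. Once the items are ordered by $x^*$ value, a most violated WI can be read from the ordinary knapsack table with profit vector $x^*$. This proves their theorem with the stronger bound $O(nb)$, for every $x^*\in[0,1]^n$, whether or not $a^Tx^*\le b$.

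The paper is arranged as follows:

- Sect. 2 recalls the inequalities, the earlier algorithms and the knapsack table.
- Sect. 3 treats ECIs, so that both theorems of [7] are covered. The argument there is a compact form of the original one.
- Sect. 4 contains the new proof for WIs. It does not depend on Sect. 3.
- Sect. 5 compares the two proofs for WIs.

We write $N_k=\{1,\dots,k\}$, $N=N_n$, $a_{\max}=\max_j a_j$ and $z^+=\max\{0,z\}$. For a vector $y$, we put $y(S)=\sum_{j\in S}y_j$. The *violation* of an inequality is its left-hand side at $x^*$ minus its right-hand side. As in [7], arithmetic operations and comparisons take unit time.

## 2 Literature review

We recall only what is needed below. Hojny et al. [6] give a broad survey.

### 2.1 Extended cover inequalities

A *cover* is a set $C\subseteq N$ with $a(C)>b$. Its *extension* is $E(C)=C\cup\{j: a_j\ge\max_{i\in C}a_i\}$, and its ECI [1] is

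$$x(E(C))\le |C|-1.$$

Gabrel and Minoux [4] separated ECIs by solving a sequence of knapsack problems. Kaparis and Letchford [7] observed that one dynamic program suffices, provided that the items are sorted by weight and every intermediate stage is inspected. We borrow the idea of inspecting every stage for WIs as well.

### 2.2 Weight inequalities

A *pack* is a set $P\subseteq N$ whose *residual capacity* $r(P)=b-a(P)$ is non-negative. Its WI [8] is

$$\sum_{j\in P}a_jx_j+\sum_{j\notin P}(a_j-r(P))^+x_j\le a(P).$$

Weismantel [8] separated WIs by solving one knapsack problem for each residual capacity. Kaparis and Letchford [7] bounded the cost of that method by $O(nba_{\max})$ and improved it to $O((n+a_{\max})b)$. Del Pia et al. [3] later proved that separation is NP-hard for both ECIs and WIs.

The ordering that we use comes from a heuristic of Helmberg and Weismantel [5], refined in [7], which fills the pack greedily starting from the largest $x^*$ value. To our knowledge, neither Lemma 1 below nor the $O(nb)$ bound for WIs has appeared before.

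### 2.3 The knapsack table

From now on we make the usual assumption that $1\le a_j\le b$ for all $j$. This loses no generality. If $a_j>b$ and $x_j^*>0$, then both the ECI of $\{j\}$ and the WI of the empty pack are violated. Otherwise, the items with $a_j>b$ lie in no cover whose ECI is violated, and items of weight zero can be removed from a cover without reducing the violation. Neither kind contributes to the violation of a WI, so both can be deleted.

For a profit vector $p\in\mathbb R^n$ and integers $0\le k\le n$ and $0\le r\le b$, let

$$f(k,r)=\max\{p(P): P\subseteq N_k,\ a(P)=b-r\},$$

where the maximum of the empty set is $-\infty$. Then $f(0,b)=0$, and $f(0,r)=-\infty$ for $r<b$. Distinguishing whether or not $k\in P$ gives Bellman's recursion [2]:

$$f(k,r)=\max\{f(k-1,r),\ f(k-1,r+a_k)+p_k\},$$

with the second term omitted when $r+a_k>b$. The table can therefore be filled in $O(nb)$ time, and a pack attaining any finite entry can be traced back in $O(n)$ time. The algorithms below consider only finite entries.

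## 3 On ECI separation

The following is the algorithm of [7, Subsect. 3.2], expressed in terms of $f$ alone.

1. Number the items so that $a_1\le\dots\le a_n$.
2. Compute $f$ with profits $p_j=x_j^*-1$.
3. Maximise $f(k-1,r)+\sum_{j\ge k}x_j^*$ over $k\in N$ and $0\le r<a_k$. If the maximum is positive, take a pack $P$ attaining the chosen entry and output the ECI of $P\cup\{k\}$.

**Theorem 1** (Kaparis and Letchford [7]) *ECIs can be separated exactly in $O(nb)$ time.*

*Proof* If $P\subseteq N_{k-1}$ is a pack with $r(P)<a_k$, then $C=P\cup\{k\}$ is a cover and

$$E(C)\supseteq P\cup\{k,\dots,n\}. \tag{1}$$

Its ECI thus has violation at least $p(P)+\sum_{j\ge k}x_j^*$. For correctness, it remains to show that some most violated ECI arises in this way with equality in (1).

Take a cover $C$ of maximum violation. We may assume that it is minimal, since dropping a superfluous item lowers the right-hand side by one and removes at most that item from $E(C)$. Replace the heaviest items of $C$ by equally many lowest-numbered items of the same weight. This preserves both minimality and the ECI. Now $k=\max C$ and $P=C\setminus\{k\}$ are as required.

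Step 1 takes $O(n+b)$ time by bucket sort, and the other steps take $O(nb)$ time. □

## 4 On WI separation

We first prove an exchange property of most violated WIs, and then deduce the algorithm from it.

### 4.1 An exchange property

The violation of the WI of a pack $P$ is

$$v(P)=\sum_{i\in P}a_i(x_i^*-1)+\sum_{i\notin P}(a_i-r(P))^+x_i^*. \tag{2}$$

Call a pack *best* if it maximises $v$ and, subject to this, has as many items as possible.

**Lemma 1** *Let $P$ be a best pack. If $k\in P$, $j\notin P$ and $a_j\le r(P)$, then $x_j^*<x_k^*$.*

*Proof* Let $L=\{i\notin P:a_i>r(P)\}$ and $t=1-x^*(L)$. For any pack $Q$ disjoint from $L$, the second sum in $v(Q)$ is at least $\sum_{i\in L}(a_i-r(Q))x_i^*$, with equality when $Q=P$. Applying this to the packs $P\setminus\{k\}$ and $P\cup\{j\}$ gives

$$0\ \ge\ v(P\setminus\{k\})-v(P)\ \ge\ a_k(t-x_k^*),$$

$$0\ >\ v(P\cup\{j\})-v(P)\ \ge\ a_j(x_j^*-t),$$

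where the inequalities on the left hold because $P$ is best. Hence $x_j^*<t\le x_k^*$. □

### 4.2 An $O(nb)$ exact algorithm for WIs

**Definition 1** For $0\le k\le n$ and $0\le r\le b$, let

$$h(k,r)=r-b+\sum_{j\le k}(a_j-r)x_j^*+\sum_{j>k}(a_j-r)^+x_j^*.$$

The algorithm is as follows.

1. Number the items so that $x_1^*\ge\dots\ge x_n^*$.
2. Compute $f$ with profits $p_j=x_j^*$.
3. Maximise the *score* $rf(k,r)+h(k,r)$ over the table. If the maximum is positive, output the WI of a pack attaining the chosen entry.

When $n>2^b$, step 1 is replaced by the partial sort described at the end of the next proof.

**Theorem 2** *WIs can be separated exactly in $O(nb)$ time, and hence in $O((n+a_{\max})b)$ time.*

*Proof* Every pack $P\subseteq N_k$ with residual capacity $r$ satisfies

$$v(P)=r\,x^*(P)+h(k,r)+\sum_{j\in N_k\setminus P}(r-a_j)^+x_j^*. \tag{3}$$

Indeed, on both sides the constant term is $r-b$, and the coefficient of $x_j^*$ is $a_j$ for $j\in P$ and $(a_j-r)^+$ for $j\notin P$.

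The last sum in (3) is non-negative. So a pack attaining $f(k,r)$ has violation at least the score of $(k,r)$.

Conversely, let $P$ be a best pack, $r=r(P)$ and $k=\max P$, with $k=0$ if $P$ is empty. Each $j\in N_k\setminus P$ has $x_j^*\ge x_k^*$, and therefore $a_j>r$ by Lemma 1. The last sum in (3) then vanishes, so the score of $(k,r)$ is at least $v(P)$. Thus the largest score equals the largest violation, and the algorithm is correct.

Since $h(k,r)=h(k-1,r)-(r-a_k)^+x_k^*$, steps 2 and 3 take $O(nb)$ time. Step 1 takes $O(n\log n)$ time, which is $O(nb)$ when $n\le 2^b$.

If $n>2^b$, we sort fewer items. For each weight, select the $b$ items of that weight with largest $x^*$ value, or all of them if there are fewer. Keeping one sorted list of length at most $b$ per weight does this in $O(nb)$ time. At most $\min\{n,b^2\}$ items are selected, so we can sort them by $x^*$ value in $O(nb)$ time and number the others after them.

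A pack has at most $b$ items, so any unselected member can be exchanged for a selected non-member of the same weight. By (2), this does not decrease $v$. Some best pack therefore consists of selected items, and the correctness argument applies to it unchanged. □

For example, let $b=10$, $a=(6,7,1)$ and $x^*=(0.8,\,0.5,\,0.1)$. Then $f(1,4)=0.8$ and $h(1,4)=-2.9$, which gives the largest score, $0.3$. The corresponding pack is $\{1\}$, and its WI $6x_1+3x_2\le 6$ is violated by $0.3$. No score with $k=3$ is positive, so the intermediate rows of the table are needed.

## 5 Concluding remarks

The difficulty in separating WIs is that, for a fixed residual capacity $r$, placing item $j$ in the pack earns the profit $\min\{a_j,r\}x_j^*$, which depends on $r$. The proof in [7] builds one table for each branch of this minimum, with different profits and opposite item orders. It then combines the two tables for every $r$, which is the source of the term $a_{\max}b$.

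Lemma 1 replaces both the second table and the combination step. It shows that a best pack omits no item of weight at most $r$ before its own last item. By (3), all items in that prefix may then be given the profit $rx_j^*$, and $r$ factors out of the maximisation. When $a_{\max}$ is of order $b$, the dependence of the bound on $b$ drops from quadratic to linear.

The algorithm of [7] does have a by-product that ours lacks: it finds a most violated WI for each residual capacity, whereas ours guarantees only one that is most violated overall. We have not compared the two computationally.

## References

1. Balas, E.: Facets of the knapsack polytope. Math. Program. **8**, 146–164 (1975)
2. Bellman, R.: Dynamic Programming. Princeton University Press, Princeton (1957)
3. Del Pia, A., Linderoth, J., Zhu, H.: On the complexity of separating cutting planes for the knapsack polytope. arXiv:2111.06556 (2021)
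4. Gabrel, V., Minoux, M.: A scheme for exact separation of extended cover inequalities and application to multidimensional knapsack problems. Oper. Res. Lett. **30**, 252–264 (2002)
5. Helmberg, C., Weismantel, R.: Cutting plane algorithms for semidefinite relaxations. Fields Inst. Commun. **18**, 197–213 (1998)
6. Hojny, C., Gally, T., Habeck, O., Lüthen, H., Matter, F., Pfetsch, M.E., Schmitt, A.: Knapsack polytopes: a survey. Ann. Oper. Res. **292**, 469–517 (2020)
7. Kaparis, K., Letchford, A.N.: Separation algorithms for 0-1 knapsack polytopes. Math. Program. **124**, 69–91 (2010)
8. Weismantel, R.: On the 0/1 knapsack polytope. Math. Program. **77**, 49–68 (1997)
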